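\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pp}{\mathcal{P}_p}
\newcommand{\jj}{\mathsf{j}}
\begin{document}

\title{Quasi-optimal harmonic identification of linear time-periodic systems from one exciting trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the harmonic least-squares method of Vernerey, Riedinger, Iannelli and Daafouz for continuous-time linear time-periodic (LTP) systems with known period and measured state. Their error bound contains a factor that grows at least like $p^{3/2}$ with the truncation order $p$. We remove this growth for square-integrable coefficients and $H^1$ inputs, provided that the trajectory does not vanish on a whole period and that its one-period increments span the state/input space at every phase. With exact phasors, the $L^2$ error is then within a constant factor of that of the best model of order $p$. The constant depends on the system and the trajectory, but not on $p$ or on the number $N\geq 2p+1$ of samples per period, once $N$ exceeds a fixed threshold. Under the same conditions we prove convergence with FFT phasors, and an error bound under independent measurement noise with bounded fourth moments. For a controllable system with $n$ states and $m\geq1$ inputs, a smooth Gaussian input lasting $n+m+2$ periods meets these conditions almost surely. With fewer whole periods, the data matrix loses its optimal order of conditioning with positive probability.
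\end{abstract}

\section{Introduction}

Rotating machines, power converters and nonlinear plants operating near a periodic orbit are commonly described by linear time-periodic (LTP) models \cite{bittanti}. In continuous time, the unknowns of such a model are functions, and they are often discontinuous. An identification method retains finitely many parameters, so one needs to know how its error behaves as their number grows.

Much of the literature reduces the task to the identification of time-invariant systems. Subspace methods of this kind exist in the time domain \cite{verhaegen} and in the frequency domain \cite{uyanik19,yin}. In \cite{uyanik16}, the Fourier coefficients of the system matrices are estimated by regression on steady-state data. Conditions on the input that make data informative go back to \cite{willems}. They have been extended to discrete-time periodic systems \cite{li} and to time-invariant infinite-dimensional systems \cite{lopez}. These results do not bound the error of a continuous-time periodic model uniformly in its number of harmonics.

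The closest work is that of Vernerey, Riedinger, Iannelli and Daafouz \cite{vrid}. Building on the harmonic model of \cite{blin}, they estimate the phasors of order at most $p$ by a least-squares problem that needs neither derivatives nor stability. Under a rank condition, their Theorem~5 and Corollary~2 bound the parameter error by
\begin{equation}\label{old}
4\epsilon\,(n+m)(2p+1)\|V^{-1}\|.
\end{equation}
Here $V$ is a square submatrix of the data matrix, and $\epsilon$ is a tolerance obtained from the $L^\infty$ error of the Fourier partial sums. We know of no later improvement of this bound. It does not by itself give convergence, because the factor multiplying $\epsilon$ grows at least like $p^{3/2}$ (Remark~\ref{rem:old}). Least-squares discretizations of ill-posed equations can in fact diverge on exact data \cite{seidman}.

Our aim is to obtain, for the same estimator, a bound with no such factor. We allow coefficients in $L^2$ instead of $L^\infty$. We require an $H^1$ input, a well-defined normalization (Assumption~\ref{as}) and an excitation condition on the data (Definition~\ref{def:exc}). Let $E_p$ be the $L^2$ error of the best model of order $p$, and let $N\geq 2p+1$ be the number of samples per period, taken above a threshold independent of $p$. The results are the following.
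\begin{itemize}
\item With exact phasors, the $L^2$ error is at most $CE_p$, where $C$ depends on the system and the trajectory but not on $p$ or $N$. No model of order $p$ has error below $E_p$. With FFT phasors, the error still tends to zero, even for $N=2p+1$ (Theorem~\ref{main}).
\item Independent centered measurement noise with fourth moments at most $\sigma^4$ adds a term of order $\sigma p^{3/2}/\sqrt N$, when this quantity is small (Theorem~\ref{noise}).
\item For a controllable system and a smooth nondegenerate Gaussian input, the hypotheses hold almost surely after $n+m+2$ periods, for all $p$ at once. This is the least number of whole periods that almost surely gives the optimal order of conditioning (Theorem~\ref{length}).
\end{itemize}
The excitation condition is stronger than the rank condition of \cite{vrid}. Section~\ref{ex:rank} shows that the rank condition alone cannot imply convergence. Inputs with jumps, which \cite{vrid} allows, are not covered.

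Two classical ideas are used. The first is that a norm equivalence and an inverse inequality together give quasi-optimality, as in Natterer's analysis of projection methods \cite{natterer}. The second is Bulinskaya's argument for excluding zeros of a random field \cite{bulinskaya,azais}. What is new here is the norm equivalence for sampled harmonic data, the analysis of the FFT and noise errors, and the count of periods.

Section II recalls the harmonic model and Section III sets up the estimator. Section IV contains the results and their proofs. Section V applies them to three examples.

{\bf Notations:} $|\cdot|$ is the Euclidean or Frobenius norm and $\jj^2=-1$. $H^1$ is the space of absolutely continuous functions with derivative in $L^2$. For a $1$-periodic function $f$ with Fourier coefficients $f_k$,
\[
\|f\|^2:=\sum_k|f_k|^2,\qquad \|f\|_{-1}^2:=\sum_k\frac{|f_k|^2}{1+k^2},\qquad f|_p(t):=\sum_{|k|\leq p}f_ke^{2\pi\jj kt}.
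\]
For a finite sequence, $\|b\|_{BV}:=\max_i|b_i|+\sum_i|b_{i+1}-b_i|$.

\section{Preliminaries on harmonic modelling}

The period is known, and we take it as the unit of time. Consider
\begin{equation}\label{ltp}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. The matrices $A$ and $B$ are real, $1$-periodic and square integrable over a period. Put
\[
r:=n+m,\qquad z:=(x,u)\in\R^r,\qquad \Theta:=[A\ \ B].
\]
The sliding phasors of $z$ are \cite{blin}
\begin{equation}\label{exactph}
Z_k(t):=\int_{t-1}^tz(\tau)e^{-2\pi\jj k\tau}d\tau=(X_k(t),U_k(t)).
\end{equation}
Integrating \eqref{ltp} over one period gives the \emph{central strip} equation of \cite{vrid}:
\begin{equation}\label{strip}
\dot X_0(t)=x(t)-x(t-1)=\int_{t-1}^t\Theta(\tau)z(\tau)d\tau=\sum_{k\in\Z}\Theta_kZ_{-k}(t).
\end{equation}

Let $\Pp$ be the space of $\R^r$-valued trigonometric polynomials of degree at most $p$. Throughout, $p\geq1$, $N\geq2p+1$, $h:=1/N$ and $t_i:=ih$. On $\Pp$ we have the inverse inequality
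\begin{equation}\label{inverse}
\|\theta\|\leq\sqrt2\,p\,\|\theta\|_{-1}.
\end{equation}
For an $N$-periodic sequence $f$, put $\|f\|_N^2:=h\sum_{l=1}^N|f_l|^2$ and $(\nabla f)_l:=(f_l-f_{l-1})/h$. Sampling at the points $t_l$ preserves the norm and the mean on $\Pp$. The operator $\nabla$ multiplies the $k$-th discrete Fourier coefficient by $\lambda_k:=(1-e^{-2\pi\jj kh})/h$, and
\begin{equation}\label{symbol}
4|k|\leq|\lambda_k|\leq2\pi|k|\qquad(|k|\leq N/2).
\end{equation}

\section{Problem formulation}

\begin{assumption}\label{as}
One trajectory $z$ of \eqref{ltp} is observed on $[0,J]$, where $J\geq2$ is an integer. The input belongs to $H^1([0,J])$, and $M(t):=\|z\|_{L^2([t-1,t])}>0$ for all $t\in[1,J]$.
\end{assumption}

This assumption is in force from now on. It implies $z\in H^1([0,J])$. The condition on $M$ makes the normalization of \cite{vrid} well defined.

Let $\I:=\{N,\dots,JN\}$ and $z_l:=z(t_l)$. We use either the \emph{exact phasors} \eqref{exactph} or the \emph{FFT phasors}
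\[
Z^N_k(t_i):=h\sum_{l=i-N+1}^iz_le^{-2\pi\jj kt_l}.
\]

\begin{problem}\label{ls}
Given weights $w_i>0$, find $\tilde\Theta(t)=\sum_{|k|\leq p}\tilde\Theta_ke^{2\pi\jj kt}$ that minimizes
\[
\sum_{i\in\I}w_i\Big|x(t_i)-x(t_i-1)-\sum_{|k|\leq p}\tilde\Theta_kZ_{-k}(t_i)\Big|^2,
\]
or the same expression with $Z^N$ in place of $Z$.
\end{problem}

We allow any weights such that $w_i\geq1/\kappa$ and $\|w\|_{BV}\leq\kappa$ for a fixed $\kappa$. The estimator of \cite[Theorem~5]{vrid} is the case $w_i=M(t_i)^{-2}$. These weights qualify because $M^2$ is positive and Lipschitz. The positive constants $c$, $C$ and $N_0$ below may change from line to line. They depend on $\Theta$, $z$, $J$ and $\kappa$, but never on $p$ or $N$.

For sequences indexed by $\I$, put $\langle y,y'\rangle_w:=h\sum_iw_iy_iy'_i$. The associated norm $\|\cdot\|_w$ is uniformly equivalent to the norm $\|\cdot\|_\I$ obtained for $w_i=1$. For a periodic function $\theta$ and an $N$-periodic sequence $\zeta$, both $\R^r$-valued, define
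\[
(K\theta)_i:=\int_{t_i-1}^{t_i}\theta^\top z\,d\tau,\qquad (K_N\zeta)_i:=h\sum_{l=i-N+1}^i\zeta_l^\top z_l,\qquad i\in\I.
\]
The operator $K_N$ acts on $\Pp$ through sampling.

Problem~\ref{ls} separates into rows, and into real and imaginary parts. If $\theta^\top$ is a row of $\Theta$, its estimate minimizes $\|K\theta-\mathsf K\tilde\theta\|_w$ over $\tilde\theta\in\Pp$. Here $\mathsf K=K$ for exact phasors and $\mathsf K=K_N$ for FFT phasors. The conditioning of the problem is measured by
\[
\varsigma_{p,N}:=\min\{\|\mathsf K\theta\|_w:\ \theta\in\Pp,\ \|\theta\|=1\}.
\]
This number is positive exactly when the data matrix has rank $r(2p+1)$, which is the rank condition of \cite{vrid}. Its inverse is the worst-case gain from errors in $\dot X_0$ to errors in $\tilde\Theta$. Our benchmark is the best approximation error
\[
E_p:=\|\Theta-\Theta|_p\|.
\]

\begin{definition}\label{def:exc}
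Let $d(t):=z(t)-z(t-1)=\dot Z_0(t)$. The trajectory is \emph{exciting at the phase} $s$ if the vectors $d(t)$, $t\in(1,J)\cap(s+\Z)$, span $\R^r$. It is \emph{exciting} if this holds for every $s$.
\end{definition}

\begin{remark}\label{rem:old}
The matrix $V$ in \eqref{old} has $r(2p+1)$ columns, made of exact phasors divided by $M$. Integration by parts gives $|X_p(t)|\leq C/p$. So one row of $V$ has norm at most $Cp^{-1/2}$, and $r(2p+1)\|V^{-1}\|\geq cp^{3/2}$. Moreover, the $L^\infty$ convergence of $A|_p$ to $A$, stated in \cite[Theorem~2]{vrid} for every $A\in L^\infty$, fails when $A$ has a jump, since uniform limits of continuous functions are continuous. We do not use that statement. By Parseval's identity, the parameter error bounded by \eqref{old} is at most $\|\tilde\Theta-\Theta\|$, which is the quantity estimated below.
\end{remark}

\section{Main results}

We first show that the sampled central strip measures the norm $\|\cdot\|_{-1}$, uniformly in $p$ and $N$. We then derive the error bounds, and finally determine how long the experiment must last.

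\subsection{Stability of the central strip}

Write $d_i:=d(t_i)$. For $0\leq l<JN$, let $v_l:=(z_{l+1}-z_l)/h$ be the mean of $\dot z$ on $[t_l,t_{l+1}]$. Then $h\sum_l|v_l|^2\leq\|\dot z\|_{L^2}^2$.

Let $\chi(t):=\max\{0,\min\{1,t-1,J-t\}\}$, extend $\chi d$ by zero outside $[1,J]$, and put
\[
G(t):=\sum_{j\in\Z}\chi(t+j)\,d(t+j)d(t+j)^\top.
\]
This matrix is periodic and of class $H^1$. The trajectory is exciting if and only if $G(t)\succ0$ for all $t$. In that case $G^{-1}$ is also bounded and of class $H^1$.

\begin{lemma}\label{lem:stab}
Write an $N$-periodic sequence as $\zeta=a+\nabla f$, with $a\in\R^r$ and $f$ $N$-periodic. Then
\[
\|K_N\zeta\|_\I\leq C(|a|+\|f\|_N).
\]
If the trajectory is exciting and $f$ is chosen with zero mean, then also $\|K_N\zeta\|_\I\geq c(|a|+\|f\|_N)$.
\end{lemma}
\begin{proof}
Summation by parts and $f_{i-N}=f_i$ give
\begin{equation}\label{abel}
(K_N\zeta)_i=f_i^\top d_i+R_i,\qquad R_i:=h\sum_{l=i-N+1}^ia^\top z_l-h\sum_{l=i-N}^{i-1}f_l^\top v_l.
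\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Rbv}
\|R\|_{BV}\leq C(|a|+\|f\|_N).
\end{equation}
The upper bound follows, since $d$ is bounded.

For the lower bound, let $\varphi$ be the $N$-periodic sequence with mean $a$ such that $\varphi_{l+1}-\varphi_l=-hf_l$. It exists because $f$ has zero mean. It satisfies
\[
h\sum_{l=1}^N\zeta_l^\top\varphi_l=|a|^2+\|f\|_N^2,\qquad \max_l|\varphi_l|\leq|a|+\|f\|_N.
\]
Let $g:=\chi G^{-1}d\in H^1([1,J])$ and $\psi_i:=g(t_i)^\top\varphi_i$. Then $\psi_N=\psi_{JN}=0$. By the definition of $G$,
\[
\sum_{i\in\I,\ i\equiv l}d_i\psi_i=\varphi_l,
\]
where congruences are modulo $N$. The sequence $Y:=K_N\zeta$ satisfies $Y_i-Y_{i-1}=h\zeta_i^\top d_i$. Hence
\[
|a|^2+\|f\|_N^2=\sum_{i=N+1}^{JN}\psi_i(Y_i-Y_{i-1})=-\sum_{i=N}^{JN-1}Y_i(\psi_{i+1}-\psi_i).
\]
Finally,
\[
\Big(h^{-1}\sum_i|\psi_{i+1}-\psi_i|^2\Big)^{1/2}\leq\|\dot g\|_{L^2}\max_l|\varphi_l|+\sqrt J\,\|g\|_{L^\infty}\|f\|_N.
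\]
The Cauchy--Schwarz inequality gives $|a|^2+\|f\|_N^2\leq C\|Y\|_\I(|a|+\|f\|_N)$.
\end{proof}

To compare the two kinds of phasors, define the cell averages and the quadrature error by
\[
\bar\theta_l:=\frac1h\int_{t_{l-1}}^{t_l}\theta\,d\tau,\qquad Q\theta:=K\theta-K_N\bar\theta.
\]

\begin{lemma}\label{lem:quad}
The following estimates hold, whether or not the trajectory is exciting.
\begin{enumerate}
\item[(a)] $\|Q\theta\|_{BV}\leq Ch\|\theta\|$ for every periodic $\theta\in L^2$.
\item[(b)] If $\theta|_p=0$, then $\|K_N\bar\theta\|_\I+\|K\theta\|_\I\leq C\|\theta\|/p$.
\item[(c)] There is a sequence $\varepsilon_N\to0$, independent of $p$, such that $\|Q\theta\|_\I\leq\varepsilon_N\|\theta\|_{-1}$ for all $\theta\in\Pp$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z^+$ equal $z_l$ on $(t_{l-1},t_l]$. Then $\|z-z^+\|_{L^2}\leq h\|\dot z\|_{L^2}$ and $(Q\theta)_i=\int_{t_i-1}^{t_i}\theta^\top(z-z^+)$. Therefore
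\[
\|Q\theta\|_{BV}\leq3\|\theta^\top(z-z^+)\|_{L^1([0,J])}\leq Ch\|\theta\|.
\]

For the other two parts, write $\theta=\theta_0+\dot F$, with $F$ periodic of zero mean. Then $\bar\theta=\theta_0+\nabla f$ with $f_l=F(t_l)$. Let $F^-$ equal $F(t_l)$ on $[t_l,t_{l+1})$.

(b) Here $\theta_0=0$ and
\[
\|f\|_N=\|F^-\|\leq\|F\|+h\|\dot F\|\leq C\|\theta\|/p.
\]
Apply the upper bound of Lemma~\ref{lem:stab}, and then (a).

(c) Integration by parts gives
\begin{equation}\label{ibp}
(K\theta)_i=F(t_i)^\top d_i+\int_{t_i-1}^{t_i}(\theta_0^\top z-F^\top\dot z).
\end{equation}
Subtracting \eqref{abel}, we obtain
\[
(Q\theta)_i=\int_{t_i-1}^{t_i}\theta_0^\top(z-z^+)-\int_{t_i-1}^{t_i}(F-F^-)^\top\dot z.
\]
The first term has modulus at most $Ch|\theta_0|$.

For the second, take $e_k(t):=e^{2\pi\jj kt}$ with $0<|k|\leq p$. The integral of $e_k-e_k^-$ over $[t_l,t_{l+1}]$ equals $e_k(t_l)$ times a number that is independent of $l$ and has modulus at most $\pi|k|h^2$. By \eqref{symbol}, sums of consecutive values $e_k(t_l)$ have modulus at most $1/(2|k|h)$. An incomplete cell contributes at most $2h$. Consequently, the integral of $F-F^-$ from a grid point to any later time has norm at most
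\[
4h\sum_k|F_k|\leq4\sqrt h\,\|F\|.
\]
Also $\|F^-\|=\|F\|$. For any $\phi\in C^1([0,J],\R^r)$, write $\dot z=(\dot z-\phi)+\phi$ and integrate the second part by parts. This gives
\[
\Big|\int_{t_i-1}^{t_i}(F-F^-)^\top\dot z\Big|\leq\Big(2\|\dot z-\phi\|_{L^2}+4\sqrt h\,(\|\phi\|_{L^\infty}+\|\dot\phi\|_{L^\infty})\Big)\|F\|.
\]
Since $C^1$ is dense in $L^2$, the infimum of the bracket over $\phi$ tends to zero with $h$. As $|\theta_0|+\|F\|\leq C\|\theta\|_{-1}$, (c) follows.
\end{proof}

\begin{proposition}\label{equiv}
If the trajectory is exciting and $N\geq\max\{2p+1,N_0\}$, then for $\mathsf K=K$ and for $\mathsf K=K_N$,
\[
c\|\theta\|_{-1}\leq\|\mathsf K\theta\|_w\leq C\|\theta\|_{-1}\qquad(\theta\in\Pp).
\]
For $\mathsf K=K_N$, the condition $N\geq2p+1$ suffices.
\end{proposition}
\begin{proof}
The samples of $\theta$ equal $\theta_0+\nabla f$, where $f$ has zero mean and discrete Fourier coefficients $\theta_k/\lambda_k$. Lemma~\ref{lem:stab} and \eqref{symbol} prove the claim for $K_N$.

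Next, write $\theta=\theta_0+\dot F$ as above. The samples of $F$ have zero mean and norm $\|F\|$. By Lemma~\ref{lem:stab}, $\|K_N\bar\theta\|_\I$ is uniformly equivalent to $\|\theta\|_{-1}$. Lemma~\ref{lem:quad}(c) transfers this to $K\theta$ when $N\geq N_0$.
\end{proof}

Combining Lemma~\ref{lem:quad}(a) with \eqref{inverse} and Proposition~\ref{equiv} would bound the effect of the quadrature error by $Cp/N$. This does not tend to zero when $N=2p+1$. The next lemma gains a further factor. For $f\in L^2$, either periodic or defined on $\R$, put
\[
\mu_p(f):=\sup_{|s|\leq1/p}\|f(\cdot+s)-f\|_{L^2}+\sup_t\|f\|_{L^2([t,t+1/p])}.
\]
With $\dot z$ extended by zero outside $[0,J]$, let
\[
\varrho_p:=p^{-1/2}+\mu_p(\Theta)+\mu_p(\dot z).
\]
We always have $\varrho_p\to0$. If $\Theta$ and $\dot u$ have bounded variation, so does $\dot z$, and then $\varrho_p\leq Cp^{-1/2}$.

\begin{lemma}\label{lem:bv}
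Let the trajectory be exciting, and let $\rho$ be a sequence on $\I$ with $\|\rho\|_{BV}\leq1$. The minimizer $\delta\in\Pp$ of $\|K_N\delta-\rho\|_w$ satisfies $\|\delta\|\leq Cp\varrho_p$.
\end{lemma}
\begin{proof}
Let $\zeta=a+\nabla f$, with $f$ of zero mean, minimize $\|K_N\zeta-\rho\|_w$ over all $N$-periodic sequences. Since $\|K_N\zeta\|_w\leq\|\rho\|_w$, Lemma~\ref{lem:stab} gives $|a|+\|f\|_N\leq C$.

\emph{Step 1: normal equations.} Put
\[
e_i:=w_i(K_N\zeta-\rho)_i,\qquad b_l:=h\sum_{i\in\I,\ l<i\leq l+N}e_i\quad(0\leq l<JN).
\]
Then $\|b\|_{BV}\leq3h\sum_i|e_i|\leq C$. Optimality gives $\sum_ie_i(K_N\nabla\phi)_i=0$ for every $N$-periodic $\phi$. By \eqref{abel}, this says that for each residue $j$,
\[
\sum_{i\equiv j}e_id_i=\sum_{l\equiv j}b_lv_l.
\]
Substituting \eqref{abel} into $e_i$ yields
\[
\Gamma_jf_j=\sum_{i\equiv j}w_i(\rho_i-R_i)d_i+\sum_{l\equiv j}b_lv_l,\qquad \Gamma_j:=\sum_{i\equiv j}w_id_id_i^\top.
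\]
We have $\Gamma_j\succeq G(t_j)/\kappa$, and the variation of $\Gamma$ over a period is at most $C$. So $\Gamma^{-1}$ is bounded by $C$ and has variation at most $C$ over a period. Thus
\begin{equation}\label{fold}
f_j=\sum_{l\equiv j}(\alpha_l+\beta_lv_l),\qquad \alpha_l:=w_l(\rho_l-R_l)\Gamma_l^{-1}d_l,\quad \beta_l:=b_l\Gamma_l^{-1}.
\end{equation}
Extend $\alpha$, $\beta$ and $v$ by zero to $\Z$. Using \eqref{Rbv}, we see that $\alpha$ and $\beta$ have supremum and total variation at most $C$.

\emph{Step 2: translations of $f$.} Let $1\leq\ell\leq N/p$. Bounding one factor $|\beta_{l+\ell}-\beta_l|$ by a sum of increments gives
\[
h\sum_l|\beta_{l+\ell}-\beta_l|^2|v_l|^2\leq2\max_l|\beta_l|\sum_j|\beta_{j+1}-\beta_j|\;h\!\!\sum_{l=j-\ell+1}^j\!\!|v_l|^2\leq C\mu_p(\dot z)^2.
\]
The same computation with $|v_l|$ replaced by $1$ gives $h\sum_l|\alpha_{l+\ell}-\alpha_l|^2\leq C/p$. Jensen's inequality gives $h\sum_l|v_{l+\ell}-v_l|^2\leq\mu_p(\dot z)^2$. Each sum in \eqref{fold} has at most $J+1$ nonzero terms. Hence
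\[
\|f_{\cdot+\ell}-f\|_N\leq C\varrho_p.
\]

\emph{Step 3: approximation of $f$.} Let $\ell_0:=\lfloor N/p\rfloor$, so that $\ell_0h\geq1/(2p)$. Put $f^*_l:=\ell_0^{-1}\sum_{\ell=1}^{\ell_0}f_{l+\ell}$. Then $(\nabla f^*)_l=(f_{l+\ell_0}-f_l)/(\ell_0h)$, and Step 2 gives
\[
\|f-f^*\|_N\leq C\varrho_p,\qquad\|\nabla f^*\|_N\leq Cp\varrho_p.
\]
Let $S_p$ retain the discrete Fourier modes $|k|\leq p$. By \eqref{symbol},
\begin{align*}
\|f-S_pf\|_N&\leq\|f-f^*\|_N+\|\nabla f^*\|_N/(4p)\leq C\varrho_p,\\
\|\nabla S_pf\|_N&\leq2\pi p\|f-f^*\|_N+\|\nabla f^*\|_N\leq Cp\varrho_p.
\end{align*}
So $\zeta^p:=a+\nabla S_pf$ consists of the samples of an element of $\Pp$ of norm at most $Cp\varrho_p$. By Lemma~\ref{lem:stab}, $\|K_N(\zeta-\zeta^p)\|_w\leq C\varrho_p$.

The residual $\rho-K_N\zeta$ is orthogonal to $K_N\Pp$. Therefore $K_N(\delta-\zeta^p)$ is the orthogonal projection of $K_N(\zeta-\zeta^p)$ onto $K_N\Pp$. Proposition~\ref{equiv} and \eqref{inverse} give $\|\delta-\zeta^p\|\leq Cp\varrho_p$, which completes the proof.
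\end{proof}

\subsection{Error of the central strip least-squares estimator}

\begin{theorem}\label{main}
Let Assumption~\ref{as} hold and let the trajectory be exciting. For all $p\geq1$ and $N\geq\max\{2p+1,N_0\}$, both versions of Problem~\ref{ls} have a unique solution, and
\begin{equation}\label{cond}
c/p\leq\varsigma_{p,N}\leq C/p.
\end{equation}
With exact phasors,
\begin{equation}\label{exactbound}
E_p\leq\|\tilde\Theta-\Theta\|\leq CE_p,\qquad \|\tilde\Theta-\Theta\|_{-1}\leq C\frac{E_p}{p}.
\end{equation}
With FFT phasors,
\begin{equation}\label{fftbound}
\|\tilde\Theta-\Theta\|\leq C\Big(E_p+\frac pN\varrho_p\Big),\qquad \|\tilde\Theta-\Theta\|_{-1}\leq C\Big(\frac{E_p}{p}+\frac1N\Big).
\end{equation}
In both cases $\tilde\Theta\to\Theta$ in $L^2$ as $p\to\infty$, uniformly in $N\geq2p+1$.
\end{theorem}
\begin{proof}
The lower bound in \eqref{cond}, and hence uniqueness, follows from Proposition~\ref{equiv} and \eqref{inverse}. For the upper bound, apply Proposition~\ref{equiv} to a pure harmonic of order $p$.

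Let $\mathsf K^\dagger y$ denote the minimizer of $\|y-\mathsf K\,\cdot\|_w$ over $\Pp$. The map $\mathsf K^\dagger$ is linear, $\mathsf K^\dagger\mathsf K$ is the identity on $\Pp$, and $\mathsf K\mathsf K^\dagger$ is an orthogonal projection. Hence
\begin{equation}\label{pinv}
\|\mathsf K^\dagger y\|_{-1}\leq C\|y\|_\I,\qquad\|\mathsf K^\dagger y\|\leq Cp\|y\|_\I.
\end{equation}
Fix a row $\theta^\top$ of $\Theta$ and put $\theta^>:=\theta-\theta|_p$. Then $\|\theta^>\|\leq E_p$ and $\|\theta^>\|_{-1}\leq E_p/p$.

With exact phasors, $\tilde\theta-\theta|_p=K^\dagger K\theta^>$. Lemma~\ref{lem:quad}(b) and \eqref{pinv} give the upper bounds in \eqref{exactbound}. The lower bound is Parseval's identity.

With FFT phasors, let $\vartheta(t):=h^{-1}\int_{t-h}^t\theta|_p$. This polynomial lies in $\Pp$, and its samples are the cell averages of $\theta|_p$. Thus
\begin{equation}\label{split}
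K\theta=K_N\vartheta+K_N\overline{\theta^>}+Q\theta,
\end{equation}
and
\[
\tilde\theta-\theta|_p=(\vartheta-\theta|_p)+K_N^\dagger K_N\overline{\theta^>}+K_N^\dagger Q\theta.
\]
We bound the three terms in turn.

For $|k|\leq p$ we have $|\vartheta_k-\theta_k|\leq\pi|k|h|\theta_k|$ and $|k|\leq\frac p2|e^{\jj\pi k/p}-1|$. Hence
\[
\|\vartheta-\theta|_p\|_{-1}\leq Ch,\qquad\|\vartheta-\theta|_p\|\leq\frac\pi2ph\,\Big\|\theta\Big(\cdot+\frac1{2p}\Big)-\theta\Big\|\leq Cph\varrho_p.
\]
By Lemma~\ref{lem:quad}(b) and \eqref{pinv}, the second term is at most $CE_p/p$ in $\|\cdot\|_{-1}$ and at most $CE_p$ in $\|\cdot\|$. By Lemma~\ref{lem:quad}(a), $\|Q\theta\|_{BV}\leq Ch$. So the third term is at most $Ch$ in $\|\cdot\|_{-1}$ by \eqref{pinv}, and at most $Cph\varrho_p$ in $\|\cdot\|$ by Lemma~\ref{lem:bv}. Summing over the rows proves \eqref{fftbound}.
\end{proof}

The unknowns of the harmonic model in \cite{vrid} are the block Toeplitz operators built from the phasors of $A$ and $B$. The norm of such an operator on $\ell^2(\Z)$ is the $L^\infty$ norm of its symbol \cite{gohberg}. Models of finite order can therefore converge in operator norm only if $\Theta$ agrees almost everywhere with a continuous function. A fixed filter achieves this convergence in every such case.

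\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, and with either kind of phasors, let $q:=\lfloor\sqrt p\rfloor$ and
\[
\Theta^{F}(t):=\sum_{|k|\leq q}\Big(1-\frac{|k|}{q+1}\Big)\tilde\Theta_ke^{2\pi\jj kt}.
\]
Then $\Theta^F\to\Theta$ almost everywhere as $p\to\infty$. If $\Theta$ is continuous, the convergence is uniform.
\end{corollary}
\begin{proof}
The uniform distance from $\Theta^F$ to the $q$-th Fej\'er mean of $\Theta$ is at most
\[
\sum_{|k|\leq q}|\tilde\Theta_k-\Theta_k|\leq Cq^{3/2}\|\tilde\Theta-\Theta\|_{-1}\leq Cp^{-1/4}.
\]
Fej\'er means converge almost everywhere for integrable functions, and uniformly for continuous ones \cite[Ch.~III]{zygmund}.
\end{proof}

Except possibly at the phase of the endpoints, excitation is also necessary for \eqref{cond}.

\begin{proposition}\label{nec}
If the trajectory is not exciting at some phase $s_0\in(0,1)$, then $p\,\varsigma_{p,N}\to0$ as $p\to\infty$. This holds uniformly in $N\geq2p+1$, for both kinds of phasors.
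\end{proposition}
\begin{proof}
Take a unit vector $\nu$ orthogonal to $d(s_0+j)$ for $1\leq j<J$, and fix $\epsilon>0$. There is a real trigonometric polynomial $b$ with
\[
\|b\|=1,\qquad\int_1^Jb^2|\nu^\top d|^2\leq\epsilon^2.
\]
Indeed, one may take a normalized Dirichlet kernel of high order centered at $s_0$. Its square is a Fej\'er kernel, and $d$ is continuous.

Put $F(t):=\nu\,b(t)\cos(2\pi\lfloor p/2\rfloor t)$ and $\theta:=\dot F$. For large $p$, the frequencies of $F$ satisfy $p/4\leq|k|\leq p$, and $\|F\|^2=1/2$. So $\theta\in\Pp$, $\|\theta\|\geq p$ and $\|\theta\|_{-1}\leq2\pi$.

Consider \eqref{ibp} as $p\to\infty$. By convergence of Riemann sums, the $\|\cdot\|_\I$-norm of the first term is at most $\epsilon+o(1)$. The integral tends to zero uniformly in $i$. This is the Riemann--Lebesgue lemma applied to the family $\mathbf 1_{[t-1,t]}\,b\,\nu^\top\dot z$, $t\in[1,J]$, which is compact in $L^1$. Thus $\|K\theta\|_\I\leq\epsilon+o(1)$.

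By Lemma~\ref{lem:quad}(c), the same bound holds for $K_N\bar\theta$. The sequence $\bar\theta$ samples the polynomial $h^{-1}\int_{t-h}^t\theta$, whose norm is at least $2\|\theta\|/\pi$ by \eqref{symbol}. In both cases $\limsup p\,\varsigma_{p,N}\leq C\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Noisy measurements}

Suppose now that only $\hat z_l=z_l+\eta_l$ is available, for $0\leq l\leq JN$. Let $\hat\Theta$ solve Problem~\ref{ls} when the increments of $x$, the FFT phasors and the weights are all computed from these samples. The weights are
\[
\hat w_i:=\hat M_i^{-2},\qquad\hat M_i^2:=h\sum_{l=i-N+1}^i|\hat z_l|^2.
\]

\begin{theorem}\label{noise}
Fix an exciting trajectory satisfying Assumption~\ref{as}, and fix $\bar\sigma>0$. Let the $\eta_l$ be independent and centered, with $\Ex|\eta_l|^4\leq\sigma^4$ and $\sigma\leq\bar\sigma$. There are constants $c,C,N_0$, depending only on $\Theta,z,J,\bar\sigma$, with the following property. If $\gamma\in(0,1)$, $N\geq\max\{2p+1,N_0\}$ and $\sigma p^{3/2}\leq c\sqrt{\gamma N}$, then with probability at least $1-\gamma$ the estimate $\hat\Theta$ is unique and
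\[
\|\hat\Theta-\Theta\|\leq C\Big(E_p+\frac pN\varrho_p+\frac{\sigma p^{3/2}}{\sqrt{\gamma N}}\Big).
\]
\end{theorem}
\begin{proof}
Put $w_i:=1/\Ex\hat M_i^2$. For $N\geq N_0$, the numbers $\Ex\hat M_i^2=h\sum_l(|z_l|^2+\Ex|\eta_l|^2)$ lie between two positive constants, and their increments are at most $Ch$. So Theorem~\ref{main} applies to these deterministic weights.

Fix a row $\theta^\top$. Let $\theta^\circ$ be its noise-free FFT estimate with weights $w$, and put $\rho:=K\theta-K_N\theta^\circ$. By optimality, \eqref{split}, Lemma~\ref{lem:quad} and \eqref{fftbound},
\begin{equation}\label{res}
\rho\perp_wK_N\Pp,\qquad\|\rho\|_w\leq C/p,\qquad\|\theta^\circ\|\leq C.
\end{equation}
Let $\xi_l$ be the coordinate of $\eta_l$ that corresponds to this row. The noisy response is $K\theta+e$ and the noisy regression operator is $\hat K=K_N+D$, where
\[
e_i:=\xi_i-\xi_{i-N},\qquad(D\phi)_i:=h\sum_{l=i-N+1}^i\phi(t_l)^\top\eta_l.
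\]
Let $\tau:=\sigma\sqrt{ph/\gamma}$, so that $p\tau\leq c$. We take $c\leq1$.

\emph{Step 1: probabilistic estimates.} With probability at least $1-\gamma/n$, the following hold for all $\phi\in\Pp$:
\begin{gather}
\|D\phi\|_w\leq C\tau\|\phi\|,\qquad|\langle K_N\phi,e\rangle_w|\leq C\tau\|K_N\phi\|_w,\qquad|\langle D\phi,e\rangle_w|\leq C\tau^2\|\phi\|,\label{ev1}\\
\max_i|\hat w_i-w_i|\leq C\tau,\qquad\|e\|_w\leq C.\label{ev2}
\end{gather}
Each of these five estimates follows from a second-moment bound and Markov's inequality, as we now check. Let $(\phi_\nu)$ be the real trigonometric orthonormal basis of $\Pp$. It has $r(2p+1)$ elements, each bounded by $\sqrt2$.

First, independence gives $\Ex(D\phi_\nu)_i^2\leq\sigma^2h$. Hence $\sum_\nu\Ex\|D\phi_\nu\|_w^2\leq C\sigma^2ph$.

Second, the covariance matrix of $e$ is at most $4\sigma^2\mathrm{Id}$. So $\Ex\langle y,e\rangle_w^2\leq C\sigma^2h$ whenever $\|y\|_w=1$. Sum this over an orthonormal basis of $K_N\Pp$.

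Third, $\langle D\phi_\nu,e\rangle_w=\sum_{l,l'}\xi_{l'}a_{ll'}^\top\eta_l$, with deterministic coefficients $|a_{ll'}|\leq Ch^2$. The diagonal part has root mean square at most $C\sigma^2h$. Off-diagonal terms that belong to different unordered pairs $\{l,l'\}$ are orthogonal, so their sum has second moment at most $CN^2h^4\sigma^4$. Thus $\sum_\nu\Ex\langle D\phi_\nu,e\rangle_w^2\leq C\sigma^4ph^2$. It remains to note that $\sigma^2h\sqrt{p/\gamma}\leq\tau^2$.

Fourth, the variables $|\hat z_l|^2$ are independent, with variance at most $C\sigma^2$. A window sum is a difference of two partial sums. Doob's maximal inequality therefore gives $\Ex\max_i|\hat M_i^2-\Ex\hat M_i^2|^2\leq C\sigma^2h$. For small $c$, the resulting bound $C\tau$ passes to the reciprocals.

Fifth, $\|e\|_w^2\leq Ch\sum_l|\eta_l|^2$. The right side has mean at most $C\sigma^2$ and variance at most $C\sigma^4h\leq C\gamma$.

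\emph{Step 2: perturbation.} We work on this event. By \eqref{cond}, $\|\phi\|\leq Cp\|K_N\phi\|_w$ on $\Pp$. For small $c$, \eqref{ev1} then gives $\|D\phi\|_w\leq\frac12\|K_N\phi\|_w$, and \eqref{ev2} gives $w_i/2\leq\hat w_i\leq2w_i$. In particular $\hat K$ is injective on $\Pp$, so the estimate $\hat\theta$ is unique.

For $\delta:=\hat\theta-\theta^\circ$, the normal equations give
\[
\tfrac18\|K_N\delta\|_w^2\leq\|\hat K\delta\|_{\hat w}^2=\langle\hat K\delta,\rho+e-D\theta^\circ\rangle_{\hat w}.
\]
Since $\|\rho+e-D\theta^\circ\|_w\leq C$, replacing $\hat w$ by $w$ changes the right side by at most $C\tau\|K_N\delta\|_w$. By the orthogonality in \eqref{res}, what remains is
\[
\langle D\delta,\rho\rangle_w+\langle K_N\delta,e\rangle_w+\langle D\delta,e\rangle_w-\langle\hat K\delta,D\theta^\circ\rangle_w.
\]
By \eqref{res} and \eqref{ev1}, its modulus is at most
\[
C(\tau/p+\tau^2)\|\delta\|+C\tau\|K_N\delta\|_w\leq C\tau\|K_N\delta\|_w,
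\]
where we used $p\tau\leq1$. Hence $\|K_N\delta\|_w\leq C\tau$ and $\|\delta\|\leq Cp\tau$. Add the bound \eqref{fftbound} for $\theta^\circ$ and take a union bound over the $n$ rows.
\end{proof}

\begin{remark}
Theorem~\ref{noise} gives explicit choices of $p$ at a fixed noise level. If $p\to\infty$ and $p^3/N\to0$, then $\hat\Theta\to\Theta$ in $L^2$, in probability. If $E_p=O(p^{-s})$ with $s>0$, then $p\asymp N^{1/(2s+3)}$ gives an error of order $N^{-s/(2s+3)}$ in probability. This is the classical exponent for estimating the derivative of a regression function of smoothness $s+1$ \cite{stone}. The hypotheses on $\eta_l$ cover independent Gaussian noise proportional to the state, as simulated in \cite{vrid}.
\end{remark}

\subsection{Length of the experiment}

Let $\Phi$ be the transition matrix of $A$, and put
\[
W_k(s):=\int_{s-k}^s\Phi(s,\tau)B(\tau)B(\tau)^\top\Phi(s,\tau)^\top d\tau.
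\]
The pair $(A,B)$ is \emph{controllable} if some $W_k(s)$ is invertible. By periodicity, $W_{k+1}(s')$ is then invertible for every $s'$.

We use the open-loop input
\begin{equation}\label{input}
u(t)=u^0(t)+\sum_{k\geq0}a_kg_k\cos(\pi kt/J).
\end{equation}
Here $u^0\in C^2$ is any nominal input, the $g_k$ are independent standard Gaussian vectors in $\R^m$, and the amplitudes satisfy $a_k>0$ and $\sum_kk^2a_k<\infty$. No knowledge of $(A,B)$ is needed to generate it. Its paths are almost surely $C^2$, and the cosines span a dense subspace of $C([0,J])$. This has two consequences.
\begin{itemize}
\item[(G1)] Linearly independent continuous linear functionals on $C([0,J],\R^m)$, evaluated at $u$, form a Gaussian vector with invertible covariance. Indeed, a combination with zero variance annihilates every cosine.
\item[(G2)] Every nonempty open subset of $C([0,J],\R^m)$ has positive probability. Indeed, any finite set of coefficients has a positive density, and a sufficiently remote tail is independent of them and small with positive probability.
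\end{itemize}

The next lemma is a form of Bulinskaya's lemma \cite{bulinskaya,azais}. We include its proof.

\begin{lemma}\label{bul}
Let $S$ be a metric space that can be covered by $O(\epsilon^{-e})$ balls of radius $\epsilon$ as $\epsilon\to0$. Let $Y:S\to\R^q$ be a Gaussian field with almost surely Lipschitz paths and with invertible covariance at each point. If $e<q$, then almost surely $Y$ has no zero.
\end{lemma}
\begin{proof}
For an integer $\Lambda\geq1$, let $S_\Lambda$ be the set of points where the covariance is at least $\mathrm{Id}/\Lambda$. It has an $\epsilon$-net of $O(\epsilon^{-e})$ of its own points. If $Y$ is $\Lambda$-Lipschitz and has a zero in $S_\Lambda$, then $|Y|\leq\Lambda\epsilon$ at some point of the net. This has probability $O(\epsilon^{q-e})$. Let $\epsilon\to0$, and take the union over $\Lambda$.
\end{proof}

\begin{theorem}\label{length}
Let $m\geq1$, let $(A,B)$ be controllable and square integrable, and fix $x_0$. Apply the input \eqref{input} for an integer number $J\geq2$ of periods. Then Assumption~\ref{as} holds almost surely, and the following statements hold.
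\begin{enumerate}
\item[(a)] If $J\geq n+m$, the trajectory almost surely determines $\Theta$ among periodic $L^2$ matrices. If $J<n+m$, no trajectory does.
\item[(b)] If $J\geq n+m+1$, the central strip equation \eqref{strip} on $[1,J]$ almost surely determines $\Theta$ among these matrices. If $J<n+m+1$, it never does.
\item[(c)] If $J\geq n+m+2$, the trajectory is almost surely exciting, so Theorem~\ref{main} applies. If $J<n+m+2$, then $p\,\varsigma_{p,N}\to0$ with positive probability, and \eqref{cond} fails on that event.
\end{enumerate}
\end{theorem}
\begin{proof}
By (G1), $u$ is almost surely nonzero at every rational time. Hence Assumption~\ref{as} holds.

\emph{Step 1: a spanning property.} Let $P$ be either a single point of $(0,1]$, with $e_P:=0$, or the interval $(0,1)$, with $e_P:=1$. Let $q:=r+e_P$, and suppose that $s+q\leq J$ for all $s\in P$. We claim that almost surely
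\begin{equation}\label{span}
d(s+1),\dots,d(s+q)\ \text{ span }\R^r\ \text{ for all }s\in P.
\end{equation}
Give $P$ the metric $|\int_s^{s'}(1+|\Theta|^2)|$. Then $P$ is covered by $O(\epsilon^{-e_P})$ balls of radius $\epsilon$. In this metric, $W_k(s)$ is Lipschitz in $s$, and almost surely so is each $z(s+j)$.

For $(\alpha,\beta)\in\R^n\times\R^m$, put
\[
Y_j:=(\alpha,\beta)^\top d(s+j),\qquad1\leq j\leq q.
\]
Each $Y_j$ is a continuous affine functional of $u$. We must exclude common zeros with $(\alpha,\beta)\neq0$.

Suppose first that $\beta\neq0$. The linear part of $Y_j$ is a measure supported in $[0,s+j]$, with an atom at $s+j$. These $q$ measures are linearly independent. Normalize $(\alpha,\beta)$ to the unit sphere. By (G1), Lemma~\ref{bul} applies with $e=e_P+r-1<q$.

Suppose next that $\beta=0$. With $\Psi:=\Phi(s,s-1)$, periodicity gives
\[
\operatorname{im}W_{k+1}(s)=\operatorname{im}W_1(s)+\Psi\operatorname{im}W_k(s).
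\]
These nested subspaces therefore grow strictly until they become constant. By controllability, their final value is $\R^n$. So $\operatorname{rank}W_k(s)\geq k$ for $k\leq n$. To each $(s,\alpha)$ with $\alpha\neq0$, attach the largest $k\in\{0,\dots,n-1\}$ such that $W_k(s)\alpha=0$.

Let $H(\tau):=\alpha^\top\Phi(s,\tau)B(\tau)$ for $\tau\leq s$, and $H(\tau):=0$ for $\tau>s$. This function vanishes almost everywhere on $[s-k,\infty)$, but not on $[s-k-1,s-k]$. The linear part of $Y_j$ has density $H(\tau-j)-H(\tau-j+1)$ on $[0,J]$. This density vanishes after $s+j-k$, and it is not almost everywhere zero on the preceding unit interval. That interval lies in $[0,J]$ when $j\geq k+1$. Thus $Y_{k+1},\dots,Y_q$ have linearly independent linear parts.

Cover the pairs $(s,\alpha)$ with a given $k$ by countably many pieces. On each piece, a specified $k\times k$ minor of $W_k(s)$ is bounded away from zero in modulus; for $k=0$ there is no condition. By Cramer's rule, the equation $W_k(s)\alpha=0$ expresses $k$ coordinates of $\alpha$ linearly in terms of the vector $\alpha'$ of the other $n-k$. Normalize $|\alpha'|=1$. On each piece, $\alpha$ is then a Lipschitz function of $(s,\alpha')$. Lemma~\ref{bul} applies to $(Y_{k+1},\dots,Y_q)$ with
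\[
e=e_P+n-k-1<q-k.
\]
This proves \eqref{span}.

\emph{Step 2: proof of (a).} Let $J\geq r$ and fix $s\in(0,1)$. Repeat Step 1 with $P=\{s\}$ and $Y_j:=(\alpha,\beta)^\top z(s+j)$ for $0\leq j\leq r-1$. When $\beta\neq0$, the atoms give $r$ independent functionals, and $e=r-1$. When $\beta=0$, the densities $H(\tau-j)$ with $k+1\leq j\leq r-1$ are independent. Since $m\geq1$, their number $r-1-k$ exceeds $e=n-k-1$. So the vectors $z(s+j)$ almost surely span $\R^r$. By Fubini's theorem, almost surely they span for almost every $s$. The identity $(\Theta'-\Theta)z=0$ then forces $\Theta'=\Theta$.

If $J<r$, Gram--Schmidt orthogonalization gives a measurable unit vector $\nu(s)$ orthogonal to $z(s+j)$ for $0\leq j<J$. Adding its periodic extension to a row of $\Theta$ leaves the trajectory unchanged.

\emph{Step 3: proof of (b).} For a periodic $\theta$, the function $t\mapsto\int_{t-1}^t\theta^\top z$ has derivative $\theta^\top d$. It vanishes on $[1,J]$ exactly when $\theta^\top d=0$ almost everywhere and $\int_0^1\theta^\top z=0$. If $J\geq r+1$, then \eqref{span} for single points and Fubini's theorem show that, almost surely, this forces $\theta=0$.

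If $J\leq r$, take a measurable unit vector $\nu(s)$ orthogonal to $d(s+j)$ for $1\leq j<J$. Choose a bounded nonzero scalar function $b$ with $\int_0^1b\,\nu^\top z=0$. Then $\theta=b\nu$ is a nonzero solution.

\emph{Step 4: proof of (c).} If $J\geq r+2$, apply \eqref{span} with $P=(0,1)$ and with $P=\{1\}$. All the times $s+j$ involved lie in $(1,J)$, so the trajectory is almost surely exciting.

If $J\leq r$, no phase is exciting, and Proposition~\ref{nec} applies.

Finally, let $J=r+1$ and put $\Delta(s):=\det[d(s+1)\ \cdots\ d(s+r)]$. By \eqref{span}, some continuous input satisfies $\Delta(1/3)\Delta(2/3)\neq0$. Multiply its first component by a continuous function with values in $[-1,1]$. Choose this function equal to $-1$ at the points $2/3+j$, and equal to $1$ outside their $\epsilon$-neighbourhoods. As $\epsilon\to0$, the new state converges uniformly to the old one. So the two new determinants tend to $\Delta(1/3)$ and $-\Delta(2/3)$.

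The set of continuous inputs with $\Delta(1/3)\Delta(2/3)<0$ is therefore nonempty. It is open, so it has positive probability by (G2). On this set, $\Delta$ has a zero in $(1/3,2/3)$, and Proposition~\ref{nec} applies.
\end{proof}

\begin{remark}
With $J=n+m+2$ and $N=2p+1$, the data matrix has $(n+m+1)(2p+1)+1$ columns. The rank condition alone already requires $(n+m)(2p+1)$. Part (c) shows that this duration is sharp for the conditioning \eqref{cond}. We do not claim that it is necessary for the noise-free bound \eqref{exactbound}. By part (a), no method that identifies general $L^2$ coefficients from one trajectory can save more than two whole periods.
\end{remark}

\section{Illustrative examples}

The examples below are treated analytically.

\subsection{Full rank without convergence}\label{ex:rank}

Let $n=m=1$, $A=0$, $B=1$, $x_0=1$ and $J=3$. Take a smooth function $\phi$ with integral $1$ that is positive on $(0,1/2)$ and zero elsewhere. Apply $u(t)=\phi(t-1)+\phi(t-2)$. For $s\in(0,1)$,
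\[
d(s+1)=\Big(\int_0^s\phi,\ \phi(s)\Big),\qquad d(s+2)=(1,0).
\]
These two vectors span $\R^2$ when $s<1/2$.

If $\theta\in\Pp$ and $\int_{t-1}^t\theta^\top z$ vanishes on $[1,3]$, then $\theta=0$ on $(0,1/2)$, and hence $\theta=0$. The Gram matrix of the continuous-time regression is thus positive definite. For each fixed $p$, the sampled Gram matrices with unit weights converge to it as $N\to\infty$. Positive weights do not affect the rank. So the rank condition holds at every order $p$, once $N$ is large enough.

However, any smooth change of $B$ supported in the phases $(1/2,1)$ produces the same data. The estimates cannot converge to both systems. A hypothesis beyond the rank condition is therefore unavoidable.

\subsection{An example with infinitely many phasors}

The second example of \cite{vrid} has $n=2$, $m=1$ and $B=(b_{11},0)^\top$, where $b_{11}$ is a nonzero trigonometric polynomial. Its entry $a_{11}$ is a square wave, and
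\[
a_{21}(t)=-1+\frac2\pi\sum_{k\geq1}\frac{(-1)^k}{k}\sin\Big(2\pi kt+\frac\pi4\Big).
\]
This function is the sum of $-\frac{\sqrt2}{\pi}\log|2\cos\pi t|$ and a bounded function. So $A$ belongs to $L^2$ but not to $L^\infty$, and \eqref{old} does not apply. The phasors of $\Theta$ have size of order $1/|k|$, which gives $E_p\asymp p^{-1/2}$.

The system is controllable. Indeed, let $\dot\psi=-A^\top\psi$ and $\psi^\top B=0$ over one period. Then $\psi_1=0$, and hence $a_{21}\psi_2=0$ almost everywhere. So $\psi$ vanishes at some time, and therefore identically.

By Theorems~\ref{main} and~\ref{length}, one trajectory of five periods under the input \eqref{input} almost surely gives $\|\tilde\Theta-\Theta\|\asymp p^{-1/2}$ with exact phasors. With FFT phasors, it gives convergence for any choice of $N\geq2p+1$.

\subsection{Autonomous systems}

Let $m=0$, as for the wind turbine considered in \cite{vrid}, and let $\Psi:=\Phi(1,0)$. Then
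\[
d(s+j)=\Phi(s,0)\Psi^{j-1}(\Psi-\mathrm{Id})x_0.
\]
For $J\geq n+2$, the trajectory is therefore exciting exactly when $(\Psi-\mathrm{Id})x_0$ is a cyclic vector of $\Psi$. If the Floquet multipliers are distinct and different from $1$, this holds for almost every $x_0$. Theorems~\ref{main} and~\ref{noise} then apply to a single free response. Stability is not required, although the constants may be large when the multipliers differ greatly in modulus.

\section{Conclusion}

For square-integrable coefficients and an exciting trajectory satisfying Assumption~\ref{as}, the central strip estimator of \cite{vrid} with exact phasors is as accurate as the best model of the same order. The loss is a constant factor that does not depend on the order. Under the same conditions, the FFT version converges with $2p+1$ samples per period, and its sensitivity to independent measurement noise is bounded by Theorem~\ref{noise}. For controllable systems, $n+m+2$ periods of the input \eqref{input} almost surely provide such a trajectory. Discontinuous inputs and partial state measurements are not treated here.

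\end{document}
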